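\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\sv}{\mathsf{v}}
\newcommand{\sg}{\mathsf{g}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\MI}{MI}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{The information bound in sparse linear models:\\ exact minimax error under Gaussian design\\ and unknown error distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
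\maketitle

\begin{abstract}
The error of penalized M-estimators is known exactly when the sample size $n$, the dimension $p$ and the sparsity $s$ are proportional. We determine the benchmark against which it should be measured: the minimax squared error over all estimators and all $s$-sparse signals, in the sense of convergence in probability. We assume an i.i.d.\ Gaussian design, $n/p\to\delta$, and $s/p\to\omega$ with $0<\omega<\min(1,\delta)$. The errors are i.i.d., with Fisher information integrable along the heat flow, which allows Cauchy and uniform errors. The minimax error is given by a scalar variational formula for all but countably many $\delta$, and for every $\delta$ when the errors are normal. One estimator, which knows $s$ but not the error law, attains it. That estimator is not computationally efficient. The minimax error strictly exceeds the information bound $s/\{(n-s)I(F)\}$, and grows at least exponentially in $1/(\delta-\omega)$ as $\delta\downarrow\omega$. When instead $s/p\to0$ and $s\log(p/s)/n$ has a positive limit, it solves an entropy equation. These results come from a general theorem that reduces minimax regression over arbitrary uniformly bounded parameter sets to the Gaussian sequence model, up to a factor $1+o(1)$ in the sample size.
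\end{abstract}

\section{Introduction}

The classical theory of efficiency in regression has two parts. One computes the asymptotic variance of each M-estimator (Huber, 1973). The other identifies the best variance, $1/I(F)$ for an error law $F$ with Fisher information $I(F)$, and shows that it can be reached without knowing $F$ (Stone, 1975; Bickel, 1982). We develop the second part for the linear model
\begin{equation}\label{model}
Y=Ax_0+W,
\end{equation}
where $A\in\RR^{n\times p}$ is Gaussian, $x_0$ has at most $s$ nonzero entries, and $n$, $p$ and $s$ are of the same order.

The first part is well understood. Bean et al.\ (2013) and Donoho and Montanari (2016) showed that when $p$ is proportional to $n$, an M-estimator behaves as though the errors had an extra Gaussian component. Bradic (2015) studied $\ell_1$-penalized M-estimators by approximate message passing. She asked how model selection changes efficiency and whether the information bound can still be reached. Her Theorem 4 bounds the stationary state of her algorithm from below by
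\begin{equation}\label{oracle}
\frac{s}{n-s}\,\frac1{I(F)} .
\end{equation}
This is also the limiting Cram\'er--Rao bound for $\|\hat x-x_0\|^2/n$ when the support is known. Exact errors for general convex losses and penalties are given by Thrampoulidis et al.\ (2018) and Bellec and Koriyama (2023). Celentano and Montanari (2022) and Celentano et al.\ (2020) give lower bounds for convex penalties and for first-order algorithms.

Less is known about the best of all estimators. For normal errors, Reeves and Donoho (2013), following Wu and Verd\'u (2012), showed that the minimax error is bounded when $\lim n/s>1$ and unbounded when $\lim n/s<1$. To our knowledge its value has not been determined, even for normal errors. With normal errors, sharp constants are known when $s\log(p/s)=o(n)$ (Su and Cand\`es, 2016; Guo et al., 2024) and over Euclidean spheres (Dicker, 2016). Rates are known more widely (Verzelen, 2012; Li and Neykov, 2026). The closest earlier results are Bayesian. Reeves and Pfister (2019) and Barbier et al.\ (2019) proved the replica formula for the Bayes risk when the coefficients are i.i.d.\ from a known law and the noise mechanism is known.

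We find the minimax error under a mild condition on $F$ that involves no moments. Theorem~\ref{thm:general} treats an arbitrary uniformly bounded parameter set, in any dimension. It expresses the minimax error, up to a factor $1+o(1)$ in the sample size, through the Gaussian sequence model on the same set. Theorem~\ref{thm:sparse} gives a scalar formula under proportional sparsity, with no bound on the signal. Theorem~\ref{thm:very} gives a closed form when $s=o(p)$ and $s\log(p/s)$ is proportional to $n$. In each case the upper bound is attained without knowledge of $F$. Theorem~\ref{thm:eff} answers Bradic's question for all estimators at once: no estimator reaches \eqref{oracle} uniformly over sparse signals, and the gap is exponentially large when $s$ is close to $n$. Our estimators use exhaustive search, and we make no claim about polynomial time.

The main step extends the replica formula to priors with no product structure. We add one observation at a time and use a conditional central limit theorem, as in Reeves and Pfister (2019); that limit theorem goes back to Diaconis and Freedman (1984). We then solve a Hamilton--Jacobi equation, a method introduced for inference problems by Mourrat (2020) and applied to generalized linear models by Chen and Xia (2023). Selection from exponentially long lists of candidates removes the prior, the bound on the signal and the knowledge of $F$.

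We write $\|\cdot\|$ for the Euclidean norm, $\MI$ for mutual information, $h$ for differential entropy and $\phi_v$ for the $N(0,v)$ density. The variable $Z$ is standard normal and independent of everything else. In scalar expressions $W$ is a single error. Throughout, $\argmin$ means the \emph{smallest} minimizer.

Section~\ref{sec:info} gives the definitions and conditions. Section~\ref{sec:est} describes the estimator. Section~\ref{sec:theory} states the minimax theorems, and Section~\ref{sec:RE} their consequences for efficiency. All proofs are in Section~\ref{sec:proofs}.

\section{Smoothed Information and Rate Functions}\label{sec:info}

For a law $F$ on $\RR$ and $v>0$, put
\[
J_F(v)=I\bigl(F*N(0,v)\bigr),\qquad \Delta_F(v)=\frac12\int_0^vJ_F(z)\,dz .
\]
We omit the subscript when $F$ is clear, and we impose two conditions.

\medskip
\noindent{\bf Condition (A)}: The entries of $A$ are i.i.d.\ $N(0,1/n)$ and independent of the errors.

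\medskip
\noindent{\bf Condition (D)}: The errors are i.i.d.\ from a fixed law $F$ with $\Delta_F(1)<\infty$.

\medskip
By Lemma~\ref{lem:J}, $\Delta$ is then concave, strictly increasing and unbounded. It equals $h(W+\sqrt vZ)-h(W)$ whenever both entropies are finite.

\begin{example}[Regular errors]
Condition (D) holds if $I(F)<\infty$, because $J\le I(F)$. This covers Laplace, Student and Cauchy errors. For $N(0,\sigma^2)$ errors, $\Delta(v)=\frac12\log(1+v/\sigma^2)$.
\end{example}

\begin{example}[Irregular errors]
Condition (D) holds if $F$ has a bounded density and $\EE\log(1+|W|)<\infty$, because both entropies are then finite. This covers uniform and exponential errors, for which $I(F)=\infty$.
\end{example}

Put $\theta=x_0/\sqrt n$, and let $a_i$ be $\sqrt n$ times the $i$th row of $A$. Then \eqref{model} reads
\[
Y_i=\langle a_i,\theta\rangle+W_i,\qquad a_i\sim N(0,I_p).
\]
The \emph{loss} of $\hat\theta=\hat x/\sqrt n$ is $\|\hat\theta-\theta\|^2=\|\hat x-x_0\|^2/n$. Given sets $\Theta_n\subset\RR^{p}$, a sequence of possibly randomized estimators \emph{attains} $v$ if
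\[
\sup_{\theta\in\Theta_n}\PP\bigl(\|\hat\theta-\theta\|^2>v+\eps\bigr)\to0\qquad\text{for every }\eps>0 .
\]
The probability is over the design and the errors. The \emph{minimax error} $\cM(\Theta,F)$ is the infimum of the values attained by estimators that may depend on $F$. If $n/p\to\delta$, the minimax asymptotic mean squared error per coordinate is $\delta\cM$.

The parameter set enters through the Gaussian sequence model. Let $\theta\sim\Pi_n$, let $B$ be an independent standard Brownian motion in $\RR^p$, and put
\[
S_r=r\theta+B_r/\sqrt n,\qquad r\ge0 .
\]
Observing $S_r$ amounts to observing $x_0$ in white noise of variance $1/r$. We say that priors $\Pi_n$, defined for infinitely many $n$, have \emph{profile} $i$ if
\[
\frac1n\log\frac{d\Pi_n(\cdot\mid S_r)}{d\Pi_n}(\theta)\longrightarrow i(r)\quad\text{in }L^1,\text{ for every }r\ge0,
\]
where $i(r)$ is nonrandom. Suppose that the priors are supported in the ball $\|\theta\|\le D$. By the I-MMSE identity (Guo et al., 2005), $i$ is concave, $i(0)=0$, and $2i'\in[0,D^2]$ is almost everywhere the limiting Bayes risk in the sequence model. The \emph{rate function} of $i$ is
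\[
R_i(v)=\sup_{r\ge0}\{i(r)-rv/2\}=\frac12\int_0^\infty\bigl(2i'(r)-v\bigr)_+dr,\qquad v\ge0 .
\]
It is lower semicontinuous, takes values in $[0,\infty]$, and vanishes for $v\ge D^2$.

For the scalar version, let $\cF_\omega$ be the set of laws on $\RR$ with finite variance and mass at least $1-\omega$ at zero. For $X\sim\pi$, put
\[
\mmse_\pi(r)=\EE\Var(X\mid\sqrt rX+Z),\qquad \cR_\pi(v)=\frac12\int_0^\infty\bigl(\mmse_\pi(r)-v\bigr)_+dr .
\]
Multiplying $X$ by $\sqrt b$ preserves $\cF_\omega$ and replaces $\cR_\pi(v)$ by $\cR_\pi(v/b)$.

\section{Adaptive Estimation by Lists and Selection}\label{sec:est}

Our estimators for sparse signals have three steps. They depend on a fraction $t<1$ of the sample and on an integer $L$.

\medskip
\noindent{\bf Localization}: Put $k=\lfloor tn\rfloor$ and $d=\lfloor(k-s)/3\rfloor$. Let $\tilde\theta$ be an $s$-sparse vector that minimizes, to within $1$, the $(d+1)$th largest absolute residual among the first $k$ observations. With $\ell=L/\sqrt s$, define coordinatewise $c_j(\vartheta)=\ell\lfloor\vartheta/\ell+j/L\rfloor$ for $j=0,\dots,L-1$. Form the list
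\[
\mathcal L=\bigl\{c_j(\tilde\theta)+\ell z:\ 0\le j<L,\ z\in\mathbb Z^p,\ \|z\|_1\le s/\sqrt L\bigr\}.
\]
If $\theta$ is $s$-sparse, each vector $\theta-c_j(\theta)$ lies in
\[
\Theta_n(L)=\{\vartheta:\|\vartheta\|_0\le s,\ \|\vartheta\|_\infty\le L/\sqrt s\},
\]
a subset of the ball of radius $L$.

\begin{lemma}\label{lem:loc}
Assume {\rm(A)} and {\rm(D)}, $1\le s<p$, $\limsup s/n<t$ and $s\log(ep/s)=O(n)$. Given $\kappa>0$, the following holds for all sufficiently large $L$. The list $\mathcal L$ has at most $e^{\kappa n}$ members for large $n$. It contains one of the vectors $c_j(\theta)$ with probability tending to one, uniformly over $s$-sparse $\theta$.
\end{lemma}

\noindent{\bf Estimation}: For each $c\in\mathcal L$, apply an estimator for $\Theta_n(L)$ to the responses $Y_i-\langle a_i,c\rangle$, and add $c$ to the result. Suitable estimators are constructed in Lemma~\ref{lem:family}.

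\medskip
\noindent{\bf Selection}: Split $k'$ unused observations into pairs. For each candidate, average $\exp\{-(e-e')^2/2\}$ over the pairs, where $e$ and $e'$ are its two residuals. Keep a candidate with the largest average. This rule does not involve $F$.

\begin{lemma}\label{lem:sel}
Assume {\rm(A)} and {\rm(D)}, and fix $v\ge0$ and $\eps>0$. There is $\kappa=\kappa(F,v,\eps)>0$ with the following property. Take any fixed list of at most $e^{\kappa k'}$ vectors, one of which has loss at most $v$. Then the selected vector has loss at most $v+\eps$ with probability tending to one as $k'\to\infty$, uniformly in $p$, $\theta$ and the list.
\end{lemma}

The tuning parameters range over a countable set. A last use of the selection rule chooses among them.

\section{Theoretical Considerations}\label{sec:theory}

\subsection{Reduction to the sequence model}\label{sec:red}

Given sets $\Theta_n$, define for $t>0$
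\begin{equation}\label{V}
\cV_F(t)=\sup_i\ \argmin_{v\ge0}\bigl\{R_i(v)+t\Delta_F(v)\bigr\},
\end{equation}
where $i$ ranges over all profiles of priors on these sets. The function $\cV_F$ is nonincreasing by Lemma~\ref{lem:comp}. Its argument corresponds to a sample of size $tn$.

\begin{theorem}\label{thm:general}
Let Conditions {\rm(A)} and {\rm(D)} hold, and let $p=p_n$ be arbitrary. Let $\Theta_n$ be nonempty compact subsets of the ball $\|\theta\|\le D$, with $D$ fixed. Then
\[
\cV_F(1)\le\cM(\Theta,F)\le\cV_F(1-).
\]
One sequence of estimators, not depending on $F$, attains $\cV_F(1-)$ for every $F$ that satisfies {\rm(D)}.
\end{theorem}

No convexity, symmetry or product structure is required of $\Theta_n$. In \eqref{V}, the first term depends only on the sequence model, and the second only on the error law.

\subsection{Minimax error under sparsity}\label{sec:sparse}

Let $\cM_s(F)$ be the minimax error over all $s$-sparse vectors, with no bound on their size. Define
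\begin{equation}\label{sv}
\sv(\omega,\delta,F)=\sup_{\pi\in\cF_\omega}\ \argmin_{v\ge0}\bigl\{\cR_\pi(v)+\delta\Delta_F(v)\bigr\}.
\end{equation}
This is a nonincreasing function of $\delta$.

\begin{theorem}\label{thm:sparse}
Let Conditions {\rm(A)} and {\rm(D)} hold. Suppose $n/p\to\delta<\infty$ and $s/p\to\omega$, with $0<\omega<\min(1,\delta)$. Then
\[
\sv(\omega,\delta,F)\le\cM_s(F)\le\sv(\omega,\delta-,F)<\infty .
\]
For given $\omega$ and $F$, the two bounds agree for all but countably many $\delta$. They agree for every $\delta$ if $F$ is normal. One sequence of estimators, depending on $s$ but not on $F$, attains the upper bound for every $F$ that satisfies {\rm(D)}.
\end{theorem}

The stationary points in \eqref{sv} solve $v=\mmse_\pi(\delta J_F(v))$. Up to scaling, this is the state evolution of message passing with the optimal score and the optimal denoiser. Formula \eqref{sv} specifies which solution counts when there are several.

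Under stronger sparsity the variational problem can be solved.

\begin{theorem}\label{thm:very}
Let Conditions {\rm(A)} and {\rm(D)} hold. Suppose $s/p\to0$ and $s\log(p/s)/n\to c\in(0,\infty)$. Then $\cM_s(F)$ is the unique solution $v$ of
\[
\Delta_F(v)=c .
\]
One sequence of estimators, depending on $s$ but not on $F$, attains it for every $F$ that satisfies {\rm(D)}.
\end{theorem}

For $N(0,\sigma^2)$ errors the value is $\sigma^2(e^{2c}-1)$, a sharp form of the exponential growth found by Verzelen (2012). If $I(F)<\infty$, the value is asymptotic to $2c/I(F)$ as $c\downarrow0$. The lower bound reflects the all-or-nothing phenomenon, established for particular sparse priors by Reeves et al.\ (2019) and Luneau et al.\ (2020).

\section{Relative Efficiency}\label{sec:RE}

Put $\sg(\omega,\delta)=\sv(\omega,\delta,N(0,1))$, and
\[
M(\omega)=\sup_{\pi\in\cF_\omega}\EE\Var(X\mid X+Z),\qquad M_2(\omega)=\sup_{\pi\in\cF_\omega}\EE\bigl[\Var(X\mid X+Z)^2\bigr].
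\]
Thus $M(\omega)$ is the minimax risk for sparse normal means, and $M(\omega)\sim2\omega\log(1/\omega)$ as $\omega\to0$ (Donoho and Johnstone, 1994). The proof of the next theorem shows that $\omega<M\le M_2\le\sqrt{15M}$.

\begin{theorem}\label{thm:eff}
Let $F$ satisfy {\rm(D)}, and let $0<\omega<\min(1,\delta)$.
\begin{enumerate}
\item[(i)] The function $\sg$ is left-continuous in $\delta$, and
\[
\sg(\omega,\delta)>\frac{\omega}{\delta-\omega},\qquad \frac{\sg(\omega,\delta)}{I(F)}\le\sv(\omega,\delta,F)\le\sg(\omega,\delta)\Var(W).
\]
The last two inequalities are equalities for normal $F$. Moreover $\sv(\omega,\delta,F)>0$.
\item[(ii)] Suppose that $1/J_F$ is Lipschitz on $(0,\infty)$ with constant $\Lambda$, and that $\delta>\Lambda M_2(\omega)$. Then $\sv(\omega,\delta,F)=\sv(\omega,\delta-,F)$ is the unique positive solution $v$ of
\begin{equation}\label{closed}
v\,I\bigl(F*N(0,v)\bigr)=M(\omega)/\delta .
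\end{equation}
\item[(iii)] The value $\sv(\omega,\delta,F)$ is finite, and
\[
\liminf_{\delta\downarrow\omega}\,(\delta-\omega)\log\sv(\omega,\delta,F)>0 .
\]
The corresponding upper limit is finite if $\EE\log(1+|W|)<\infty$.
\end{enumerate}
\end{theorem}

By part (i), $\sg/I(F)$ is the best lower bound that depends on $F$ only through $I(F)$. Its constant is strictly larger than the constant $s/(n-s)$ in \eqref{oracle}. Part (iii) measures the cost of model selection when $s\approx n$. The bound \eqref{oracle} grows like $1/(\delta-\omega)$, whereas the minimax error grows at least exponentially in this quantity.

In part (ii), $\Lambda=1$ for normal errors, and $\Lambda<\infty$ for Student and logistic errors by Lemma~\ref{lem:J}. Since $M_2(\omega)\to0$ as $\omega\to0$, part (ii) includes models with $p>n$. Equation \eqref{closed} cannot hold for all $\delta$. It has no solution when $\omega<\delta<M(\omega)$, although the minimax error is finite there.

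For normal errors and $\delta>M_2(\omega)$, the minimax error per coordinate is $\sigma^2M/(1-M/\delta)$. Donoho et al.\ (2011) found the same expression for the optimally tuned Lasso, with $M$ replaced by the minimax risk $M^\#$ of soft thresholding. They found an infinite worst-case error when $\delta\le M^\#$. The minimax efficiency of the Lasso among all estimators is therefore
\[
\frac{M(\delta-M^\#)}{M^\#(\delta-M)}\quad\text{if }\delta>\max(M_2,M^\#),\qquad\text{and}\qquad 0\quad\text{if }\omega<\delta\le M^\# .
\]

\section{Technical Proofs}\label{sec:proofs}

We suppose that an infinite sequence of observations is available, and we round sample sizes down. ``With high probability'' means with probability tending to one.

\subsection{Proofs for Section \ref{sec:est}}

\begin{proof}[Proof of Lemma \ref{lem:loc}]
The ratio $d/n$ is bounded away from zero. Choose $K$ so that, with high probability, at most $d$ of the first $k$ errors exceed $K$ in absolute value. Then at most $d$ residuals of $\tilde\theta$ exceed $K+1$. Hence $|\langle a_i,\tilde\theta-\theta\rangle|\le2K+1$ for at least $k-2d\ge s+d$ indices $i$.

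The vector $\tilde\theta-\theta$ lies in the span of $\theta$ and $s$ coordinate vectors. So it lies in one of $\binom ps$ fixed subspaces of dimension $s+1$. An $(s+d)\times(s+1)$ standard Gaussian matrix satisfies
\[
\PP(\sigma_{\min}\le z)\le\bigl(ez\sqrt{s+d}/d\bigr)^d
\]
(Halko et al., 2011, Proposition A.3). There are at most $2^k\binom ps=e^{O(n)}$ choices of rows and subspace. Take $z=\gamma\sqrt n$ with $\gamma$ small. A union bound gives $\|\tilde\theta-\theta\|\le C_0$ with high probability, uniformly in $\theta$, where $C_0$ does not depend on $L$.

Hermite's identity $\sum_{j<L}\lfloor x+j/L\rfloor=\lfloor Lx\rfloor$ implies
\[
\sum_{j<L}\bigl|\lfloor x+j/L\rfloor-\lfloor x'+j/L\rfloor\bigr|\le L|x-x'|+1 .
\]
Summing over the at most $2s$ coordinates where $\theta$ and $\tilde\theta$ differ gives
\[
\sum_{j<L}\|c_j(\theta)-c_j(\tilde\theta)\|_1/\ell\le(\sqrt2\,C_0+2)s .
\]
If $\sqrt L\ge\sqrt2\,C_0+2$, some term is at most $s/\sqrt L$, and then $c_j(\theta)\in\mathcal L$. Finally, with $b=s/\sqrt L$,
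\[
|\mathcal L|\le L\binom{2p+\lfloor b\rfloor}{\lfloor b\rfloor}\le L(3ep/b)^b .
\]
This is at most $e^{\kappa n}$ for large $L$ and $n$, since $s\log(ep/s)=O(n)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sel}]
A candidate with loss $z$ has i.i.d.\ residuals distributed as $W+\sqrt zZ$. Its selection statistic is an average of i.i.d.\ variables in $[0,1]$ with mean
\[
g(z)=\int|\EE e^{\mathrm i\xi W}|^2e^{-z\xi^2}\phi_1(\xi)\,d\xi .
\]
This function is strictly decreasing. Put $\gamma=\{g(v)-g(v+\eps)\}/3$. By Hoeffding's inequality, every statistic is within $\gamma$ of its mean except with probability $2\exp\{\kappa k'-2\lfloor k'/2\rfloor\gamma^2\}$. Take $\kappa=\gamma^2/2$.
\end{proof}

\subsection{Proofs for Section \ref{sec:red}}

Call an error law \emph{smooth} if it has the form $G*N(0,\eta)$ with $\eta>0$. Up to the end of the proof of Lemma~\ref{lem:HJ}, $F$ is smooth with density $f$, and all priors are supported in the ball of radius $D$. Constants $C$ depend only on $\eta$ and $D$.

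Let $\cD_{t,r}$ consist of the first $\lfloor tn\rfloor$ observations and the path $(S_u)_{u\le r}$. Write $m_{t,r}$ and $\Sigma_{t,r}$ for the posterior mean and covariance. Put $V_n(t,r)=\EE\|\theta-m_{t,r}\|^2\le D^2$. Define
\begin{align*}
\iota_n(t,r)&=\frac1n\log\frac{d\Pi_n(\cdot\mid\cD_{t,r})}{d\Pi_n}(\theta)\\
&=-\frac1n\log\int\prod_{j\le tn}\frac{f(W_j+\langle a_j,\theta-\vartheta\rangle)}{f(W_j)}\;e^{\sqrt n\langle B_r,\vartheta-\theta\rangle-nr\|\vartheta-\theta\|^2/2}\,\Pi_n(d\vartheta),
\end{align*}
and $\cI_n(t,r)=\EE\iota_n(t,r)=\MI(\theta;\cD_{t,r})/n$. We record five facts.

(a) If $\EE e^{-X}\le1$, then $\PP(X<-z)\le e^{-z}$. Hence $\EE X_-\le1$, $\EE X_-^2\le2$ and $\EE|X|\le\EE X+2$.

(b) If the current posterior is $Q$, one further observation changes $n\iota_n$ by
\begin{equation}\label{incr}
T=-\log\int\frac{f(W+\langle a,\theta-\vartheta\rangle)}{f(W)}\,Q(d\vartheta).
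\end{equation}
We have $\EE[T^2\mid\theta,Q]\le C$. Indeed, $\EE[e^{-T}\mid\theta,Q]=1$, so (a) controls $T_-$. Put $\psi=f'/f$. Then $\psi'\ge-1/\eta$ and $\EE\psi(W)^2\le1/\eta$, and Jensen's inequality gives
\[
T\le\int\bigl\{|\psi(W)\langle a,\theta-\vartheta\rangle|+\langle a,\theta-\vartheta\rangle^2/(2\eta)\bigr\}\,Q(d\vartheta),
\]
which controls $T_+$.

(c) It\^o's formula in $r$ gives
\begin{equation}\label{ito}
d\iota_n(t,r)=\tfrac12\|\theta-m_{t,r}\|^2dr+n^{-1/2}\langle\theta-m_{t,r},dB_r\rangle .
\end{equation}
Thus $\partial_r\cI_n=V_n/2$. The martingale $m_{t,r}$ has diffusion matrix $\sqrt n\,\Sigma_{t,r}$, so $\partial_rV_n=-n\EE\operatorname{tr}\Sigma_{t,r}^2$. Therefore $\cI_n$ is concave in $r$, and
\begin{equation}\label{frob}
\int_0^\infty\EE\operatorname{tr}\Sigma_{t,r}^2\,dr\le D^2/n .
\end{equation}

(d) For $t\le t'$ and $r\le r'$, fact (a) applies to $n\{\iota_n(t',r')-\iota_n(t,r)\}$. Together with (b) and (c), this gives
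\begin{equation}\label{equi}
\EE|\iota_n(t',r')-\iota_n(t,r)|\le C(t'-t+r'-r+1/n).
\end{equation}

(e) Let $\iota_n^E$ be defined with the prior $\Pi_n(\cdot\mid E)$. On $\{\theta\in E\}$ we have $n(\iota_n-\iota_n^E)=\log\{\Pi_n(E\mid\cD_{t,r})/\Pi_n(E)\}$. Applying (a) conditionally on this event,
\begin{equation}\label{cond}
\EE\bigl[|\iota_n-\iota_n^E|\,\big|\,\theta\in E\bigr]\le\{2-\log\Pi_n(E)\}/n .
\end{equation}
This last bound does not require a bounded prior.

Call a sequence of priors \emph{regular} if $\iota_n(t,r)-\cI_n(t,r)\to0$ in $L^1$ for all $t,r\ge0$. Every prior splits into a few regular pieces.

\begin{lemma}\label{lem:cells}
For any priors $\Pi_n$ there are at most $n$ disjoint sets, called cells, with total mass at least $1-1/n$ and the following property. For every choice of cells $E_n$, the sequence $\Pi_n(\cdot\mid E_n)$ is regular. If $\Pi_n$ has profile $i$, the $E_n$ can be chosen so that $\Pi_n(\cdot\mid E_n)$ also has profile $i$.
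\end{lemma}

\begin{proof}
Condition on $\theta$ and apply the Efron--Stein inequality. Fact (b) bounds the contribution of each observation, and the Gaussian Poincar\'e inequality bounds that of $B_r$. This gives $\Var(\iota_n(t,r)\mid\theta)\le C(t+r)/n$.

The conditional mean $\EE[\iota_n(t,r)\mid\theta]$ is a Kullback--Leibler divergence divided by $n$. By (b) and (c) it lies in $[0,C(t+r)]$. Partition the ball according to the integers
\[
\bigl\lfloor j\,\EE[\iota_n(t,r)\mid\theta]\bigr\rfloor,\qquad t,r\in\{0,1/j,2/j,\dots,j\}.
\]
Let $j=j_n\to\infty$ so slowly that $j=o(n)$ and there are at most $n$ classes. The cells are the classes of mass at least $n^{-2}$.

By the variance bound and \eqref{cond}, at each grid point $\iota_n^E$ is within $C(1/j+\sqrt{j/n}+n^{-1}\log n)$ of a constant in $L^1$. This holds for every cell $E$. Inequality \eqref{equi} extends the concentration to all $(t,r)$.

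If $\Pi_n$ has profile $i$, then \eqref{cond} gives
\[
\sum_E\Pi_n(E)\,\EE\bigl[|\iota_n^E(0,r)-i(r)|\,\big|\,\theta\in E\bigr]\to0
\]
for each $r$. A diagonal argument produces cells $E_n$ for which the conditional expectation tends to zero at every rational $r$. By \eqref{equi}, it does so at every $r$.
\end{proof}

\begin{lemma}\label{lem:HJ}
Let $\Pi_n$ be regular with profile $i$. Then, for $t>0$ and $r\ge0$,
\[
\cI_n(t,r)\to H_F(t,r):=\min_{v\ge0}\bigl\{R_i(v)+rv/2+t\Delta_F(v)\bigr\}.
\]
If $H_F(t,\cdot)$ is differentiable at $r>0$, the minimizer is unique, and $\|\theta-m_{t,r}\|^2$ converges to it in $L^1$.
\end{lemma}

\begin{proof}
By \eqref{equi}, every subsequence has a further subsequence along which $\cI_n$ converges locally uniformly. It suffices to argue along that subsequence. The limit $\cI$ is Lipschitz and concave in $r$, and $\cI(0,\cdot)=i$. Put $V=2\partial_r\cI$. Wherever this derivative exists, $V_n\to V$ by concavity.

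\emph{Step 1: the loss concentrates.} For $r\le u\le r'$ we have $\EE\|m_{t,u}-m_{t,r}\|^2\le V_n(t,r)-V_n(t,r')$. Hence \eqref{ito} gives
\[
\EE\left|\|\theta-m_{t,r}\|^2-2\,\frac{\iota_n(t,r')-\iota_n(t,r)}{r'-r}\right|\le4D\sqrt{V_n(t,r)-V_n(t,r')}+\frac{4D}{\sqrt{n(r'-r)}} .
\]
Let $n\to\infty$ and use regularity. Then let $r'\downarrow r$ through points of differentiability. At every $r>0$ where $V(t,r)$ exists,
\begin{equation}\label{shell}
\|\theta-m_{t,r}\|^2\to V(t,r)\quad\text{in }L^1 .
\end{equation}

\emph{Step 2: the information in one observation.} By \eqref{frob}, along a further subsequence $\EE\operatorname{tr}\Sigma_{t,r}^2\to0$ for almost every $(t,r)$. Fix such a point at which \eqref{shell} also holds, and drop it from the notation.

Let $\vartheta,\vartheta'$ be independent posterior draws. By \eqref{shell}, $\|\vartheta-m\|^2\to V$ in probability. Also $\EE\langle\vartheta-m,\vartheta'-m\rangle^2=\EE\operatorname{tr}\Sigma^2\to0$. Let $a$ be the next covariate, and let $\nu$ be the law of $\langle a,\vartheta-m\rangle$ given $a$ and $\cD_{t,r}$. Its characteristic function satisfies
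\[
\EE\hat\nu(\xi)=\EE e^{-\xi^2\|\vartheta-m\|^2/2}\to e^{-V\xi^2/2},\qquad
\EE|\hat\nu(\xi)|^2=\EE e^{-\xi^2\|\vartheta-\vartheta'\|^2/2}\to e^{-V\xi^2}.
\]
Thus $\nu\to N(0,V)$ weakly in probability. Since $f$ is bounded and Lipschitz, $f*\nu$ converges uniformly in probability to the density $f_V$ of $W+\sqrt VZ$.

The increment \eqref{incr} equals $\log f(W)-\log(f*\nu)(W+\langle a,\theta-m\rangle)$. It therefore converges in law to $\log f(W)-\log f_V(W+\sqrt VZ)$, whose mean is $\Delta(V)$ by Lemma~\ref{lem:J}. Fact (b) gives convergence of the means. Summing the increments and using bounded convergence, we obtain for almost every $r$ and all $t$
\begin{equation}\label{HJ}
\cI(t,r)=i(r)+\int_0^t\Delta(V(u,r))\,du .
\end{equation}

\emph{Step 3: solving \eqref{HJ}.} Put $\cI^\eps(t,r)=\eps^{-1}\int_r^{r+\eps}\cI(t,z)\,dz$ and $V^\eps=2\partial_r\cI^\eps$. The function $V^\eps$ is Lipschitz and nonincreasing in $r$. By \eqref{HJ},
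\[
\partial_t\cI^\eps(t,r)=\frac1\eps\int_r^{r+\eps}\Delta(V(t,z))\,dz=:\Delta(V^\eps(t,r))-d^\eps(t,r).
\]
This is continuous in $(t,r)$, because derivatives of converging concave functions converge almost everywhere. So $\cI^\eps$ is $C^1$. The defect $d^\eps$ is bounded, is nonnegative by Jensen's inequality, and tends to zero almost everywhere as $\eps\downarrow0$.

For a path $\rho(u)=r+\int_u^tq$, with $q\ge0$ continuous, the chain rule gives
\begin{equation}\label{path}
\cI^\eps(t,r)=\cI^\eps(0,\rho(0))+\int_0^t\Bigl[\Delta(V^\eps)-\tfrac12q(u)V^\eps-d^\eps\Bigr](u,\rho(u))\,du .
\end{equation}
First fix $v\ge0$ and take $q\equiv J(v)=2\Delta'(v)$, which is finite because $F$ is smooth. By concavity of $\Delta$, the integrand is at most $\Delta(v)-qv/2$. Also $i(r+tq)\le R_i(v)+(r+tq)v/2$. Letting $\eps\downarrow0$ gives $\cI\le H_F$.

For the converse, let $r>0$, and let $\rho$ solve
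\[
\rho'(u)=-J\bigl(V^\eps(u,\rho(u))\bigr),\qquad\rho(t)=r .
\]
The right side is Lipschitz by Lemma~\ref{lem:J}. With $q=-\rho'$, concavity gives $\Delta(V^\eps)-qV^\eps/2\ge\Delta(v)-qv/2$ for every $v\ge0$. Choose $v$ so that $v/2$ is a supergradient of $i$ at $\rho(0)$. Then $\cI^\eps(0,\rho(0))\ge i(\rho(0))=R_i(v)+\rho(0)v/2$, and \eqref{path} yields
\[
\cI^\eps(t,r)\ge H_F(t,r)-\int_0^td^\eps(u,\rho(u))\,du .
\]
The function $J(V^\eps(u,\cdot))$ is nondecreasing, so two paths can only move apart as $u$ decreases. Thus $r\mapsto\rho(u)$ has slope at least one. The integral of the last term over $r\in[r_1,r_2]$ is therefore at most
\[
\int_0^t\int_{r_1}^{r_2+tJ(0)}d^\eps(u,z)\,dz\,du ,
\]
which tends to zero. Both $\cI$ and $H_F$ are continuous in $r$, so $\cI\ge H_F$.

Finally, if $v$ is a minimizer, then $v/2$ is a supergradient of $H_F(t,\cdot)$ at $r$. At a point of differentiability this forces $v=V(t,r)$, and \eqref{shell} applies.
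\end{proof}

\begin{lemma}\label{lem:family}
For sets $\Theta_n$ as in Theorem~\ref{thm:general}, there is a countable family of estimator sequences with the following property. For every $F$ satisfying {\rm(D)} and all $t,\eps>0$, some member uses at most the first $(t+\eps)n$ observations and attains $\cV_F(t)+\eps$.
\end{lemma}

\begin{proof}
Since $\cV_F$ is nonincreasing, it suffices to treat rational $t$ and $\eps$, with $6\eps$ in place of $\eps$ in the conclusion.

\emph{Step 1: a known smooth law $F'$.} Put $v=\cV_{F'}(t)$. We show that $v+3\eps$ can be attained with $(t+2\eps)n$ observations.

First let $\Pi_n$ be regular, and pass to a subsequence that has a profile $i$. Choose a small $r>0$ at which $H_{F'}(t,\cdot)$ is differentiable. Adding the term $rz/2$ cannot increase a minimizer of $R_i(z)+t\Delta_{F'}(z)$. So by Lemma~\ref{lem:HJ}, $m_{t,r}$ has loss at most $v+\eps$ with high probability.

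This posterior mean uses $S_r$, which is not observed, so we guess it. Given $\theta$ and the observations, let $\mathcal G$ be the set of values of $S_r$ for which $m_{t,r}$ has loss at most $v+\eps$. Write $P_\theta$ for the law of $S_r$ given $\theta$. With high probability $P_\theta(\mathcal G)\ge1/2$. The Cauchy--Schwarz inequality then gives
\[
P_0(\mathcal G)\ge P_\theta(\mathcal G)^2e^{-nr\|\theta\|^2}\ge\tfrac14e^{-nrD^2}.
\]
Draw $\lfloor e^{2nrD^2}\rfloor$ independent values from $P_0$, and compute $m_{t,r}$ at each. With high probability one of the results has loss at most $v+\eps$. If $r$ is small enough, Lemma~\ref{lem:sel} applies with $\eps n$ further observations, and the selected vector has loss at most $v+2\eps$.

This argument applies along a subsequence of any subsequence. Hence, for every regular sequence, the smallest Bayes probability of a loss above $v+2\eps$ tends to zero.

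Now let $\Pi_n$ be arbitrary. The previous conclusion holds uniformly over the cells of Lemma~\ref{lem:cells}, as one sees by taking the worst cell for each $n$. List one estimator for each cell, and select with $\eps n$ further observations. The loss is at most $v+3\eps$ with high probability under $\Pi_n$.

Projection onto the ball does not increase the loss. So the Bayes risk for the bounded loss $(\|\hat\theta-\theta\|^2-v-3\eps)_+$ tends to zero, uniformly over priors. The set $\Theta_n$ is compact, and the model is continuous in total variation. By Wald's minimax theorem, the minimax risk equals the largest Bayes risk. This proves the claim.

\emph{Step 2: approximating $F$.} Given $\zeta>0$, we find rationals $0<\eta<\eta'$ and a law $G$, with finitely many rational atoms and rational weights, such that $F'=G*N(0,\eta)$ satisfies
\begin{equation}\label{approx}
F*N(0,\eta')\ge(1-\zeta)F',\qquad\sup_{[0,D^2]}|\Delta_{F'}-\Delta_F|\le\zeta .
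\end{equation}
Choose $\eta$ with $\Delta_F(\eta)\le\zeta/2$. Since $\Delta_{F*N(0,\eta)}(z)=\Delta_F(z+\eta)-\Delta_F(\eta)$, concavity gives
\begin{equation}\label{smoothing}
0\le\Delta_F-\Delta_{F*N(0,\eta)}\le\Delta_F(\eta).
\end{equation}
Choose $\eta'$ with $\sqrt{\eta/\eta'}>1-\zeta/2$. Obtain $G$ by conditioning $F$ on a large interval, rounding to a fine grid, and changing the weights by factors close to one. The first part of \eqref{approx} then follows from
\[
\phi_{\eta'}(y-w)\ge\sqrt{\eta/\eta'}\,\exp\Bigl\{-\frac{(w-w')^2}{2(\eta'-\eta)}\Bigr\}\,\phi_\eta(y-w').
\]
As the approximation is refined, $G\to F$ weakly. By Lemma~\ref{lem:J}, $J_G\to J_F$ boundedly on $[\eta,\eta+D^2]$. With \eqref{smoothing}, this gives the second part.

For any profile $i$, let $z$ minimize $R_i+t\Delta_F$, and let $z'$ minimize $R_i+(t+\eps)\Delta_{F'}$. Both lie in $[0,D^2]$. Adding the two optimality inequalities gives
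\[
\eps\{\Delta_F(z')-\Delta_F(z)\}\le2(t+\eps)\zeta .
\]
On $[0,D^2]$ we have $\Delta_F'\ge J_F(D^2)/2>0$. Therefore $\cV_{F'}(t+\eps)\le\cV_F(t)+\eps$ when $\zeta$ is small.

\emph{Step 3: the estimator.} By Steps 1 and 2, some estimator attains $\cV_F(t)+4\eps$ from $(t+3\eps)n$ observations with error law $F'$.

Add independent $N(0,\eta')$ noise to the first $k=(t+4\eps)n$ responses. By \eqref{approx}, the new errors come from a mixture with weight $1-\zeta$ on $F'$. With high probability, at most $2\zeta k$ of them come from the other component. Given the component labels, the remaining observations form a sample with error law $F'$.

Apply the estimator for $F'$ after each possible deletion of at most $2\zeta k$ observations. For small $\zeta$, enough observations remain, and the list is short enough for Lemma~\ref{lem:sel} with $\eps n$ further observations. The selected vector attains $\cV_F(t)+6\eps$. The procedure is determined by $(t,\eps,\zeta,\eta,\eta',G)$, which ranges over a countable set when $\zeta$ is rational.
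\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
\emph{Upper bound.} Enumerate the family in Lemma~\ref{lem:family}. Among its first $n$ members, run those that use at most the first $n-\sqrt n$ observations. Select among the results with the last $\sqrt n$ observations. By Lemma~\ref{lem:sel}, this estimator attains $\cV_F(t)$ for every $t<1$ and every $F$ satisfying (D). So it attains $\cV_F(1-)$.

\emph{Lower bound.} Fix a profile $i$ and $r,\eta>0$, and put $F_\eta=F*N(0,\eta)$. By Lemma~\ref{lem:cells}, there are priors on $\Theta_n$ that have profile $i$ and are regular for $F_\eta$.

Let $Y'=Y+\sqrt\eta\,\mathbf Z$, with $\mathbf Z\sim N(0,I_n)$. Conditionally on the design, data processing and the chain rule give
\[
0\le\MI(\theta;Y,S_r)-\MI(\theta;Y',S_r)\le\MI(\mathbf Z;\theta,Y',S_r)=n\Delta_F(\eta).
\]
By Lemma~\ref{lem:HJ} and \eqref{smoothing}, $\MI(\theta;Y,S_r)/n$ is therefore within $\Delta_F(\eta)+o(1)$ of $H_F(1,r)$. The same holds at $r=0$.

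By the I-MMSE identity, this information is concave in $r$, and its slope at zero is half the Bayes risk based on the $n$ observations. That risk is thus at least
\[
\frac2r\bigl\{H_F(1,r)-H_F(1,0)-2\Delta_F(\eta)\bigr\}-o(1)\ge v_r-\frac{4\Delta_F(\eta)}r-o(1),
\]
where $v_r$ is a minimizer in $H_F(1,r)$.

If an estimator attains $v$, its projection onto the ball has Bayes risk at most $v+o(1)$. Letting $\eta\downarrow0$ gives $\cM(\Theta,F)\ge v_r$. By lower semicontinuity, every limit point of $v_r$ as $r\downarrow0$ minimizes $R_i+\Delta_F$. Taking the supremum over $i$ gives $\cM(\Theta,F)\ge\cV_F(1)$.
\end{proof}

\subsection{Proofs for Section \ref{sec:sparse}}

Write $\cV_F^L$ for the function \eqref{V} of the sets $\Theta_n(L)$.

\begin{lemma}\label{lem:unb}
Assume {\rm(A)}, $1\le s<p$, $\limsup s/n<1$ and $s\log(ep/s)=O(n)$. There is one estimator sequence that attains $\sup_L\cV_F^L(t)$ over all $s$-sparse vectors, whenever $F$ satisfies {\rm(D)}, $\limsup s/n<t<1$, and the supremum is finite.
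\end{lemma}

\begin{proof}
We may take $t$ rational. Call the supremum $v$, and fix a rational $\eps<(1-t)/2$. By Lemma~\ref{lem:sel}, there is $\kappa>0$ such that $\eps n$ observations suffice to select from $e^{\kappa n}$ candidates, at level $v+2\eps$ and with tolerance $\eps$. Choose $L$ by Lemma~\ref{lem:loc}.

In the Estimation step, use a member of the family in Lemma~\ref{lem:family} that attains $v+\eps$ on $\Theta_n(L)$. Use the same auxiliary randomness for every $c\in\mathcal L$. The $L$ vectors $\theta-c_j(\theta)$ are nonrandom, so with high probability this estimator has loss at most $v+2\eps$ at all of them. With high probability, one of the $c_j(\theta)$ lies in $\mathcal L$. The Selection step then gives loss at most $v+3\eps$.

These procedures form a countable family, and each uses at most $(t+2\eps)n$ observations. Combine them as in the proof of Theorem~\ref{thm:general}.
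\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sparse}]
For $\pi\in\cF_\omega$, put $i_\pi(r)=(2\delta)^{-1}\int_0^r\mmse_\pi$. Its rate function is $\cR_\pi(\delta v)/\delta$. Since $\cF_\omega$ is invariant under scaling,
\begin{equation}\label{scale}
\sup_{\pi\in\cF_\omega}\argmin_{v\ge0}\bigl\{R_{i_\pi}(v)+t\Delta(v)\bigr\}=\sv(\omega,t\delta,F).
\end{equation}

\emph{Lower bound.} Draw the first $p'=\min\{p,\lfloor(s-p^{2/3})/\omega\rfloor\}$ entries of $x_0$ independently from $\pi$, and set the others to zero. Since $p'/p\to1$, the law of large numbers shows that these priors have profile $i_\pi$. For large $D$, the event that $\theta$ is $s$-sparse and $\|\theta\|\le D$ has probability tending to one. By \eqref{cond}, conditioning on it leaves the profile unchanged. Theorem~\ref{thm:general} and \eqref{scale} give $\cM_s(F)\ge\sv(\omega,\delta,F)$.

\emph{Upper bound.} Let priors on $\Theta_n(L)$ have profile $i$. Let $\pi_n$ be the law of a uniformly chosen entry of $x_0$. These laws have a common compact support, and mass at least $1-s/p$ at zero. Along a subsequence they converge weakly to some $\pi\in\cF_\omega$.

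The scalar posterior mean for $\pi$ is bounded and continuous. Applied to each coordinate in the sequence model, it has limiting risk $\mmse_\pi(r)/\delta$. Hence $i'\le i_\pi'$ almost everywhere. Lemma~\ref{lem:comp} and \eqref{scale} give $\cV_F^L(t)\le\sv(\omega,t\delta,F)$ for every $L$.

For $t\delta>\omega$ this bound is finite by Theorem~\ref{thm:eff}(iii), whose proof does not use the present theorem. Apply Lemma~\ref{lem:unb}, and let $t\uparrow1$. A monotone function has at most countably many jumps. For normal errors, left-continuity follows from Theorem~\ref{thm:eff}(i).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:very}]
Here $s/n\to0$. For any prior on $\Theta_n(L)$, conditioning on the support gives
\[
\MI(\theta;S_r)\le s\log(ep/s)+\tfrac s2\log(1+nrL^2/s)=cn+o(n).
\]
So every profile has $R_i(0)\le c$. Every minimizer $v$ of $R_i+t\Delta$ therefore satisfies $t\Delta(v)\le c$. Lemma~\ref{lem:unb} gives the upper bound $\Delta^{-1}(c/t)$, and we let $t\uparrow1$.

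For the lower bound, fix $v_0>0$ with $\Delta(v_0)<c$. Take $s$ blocks of $q=\lfloor p/s\rfloor$ coordinates. In each block, independently, give one uniformly chosen coordinate of $\theta$ the value $\sqrt{v_0/s}$. We claim that these priors have profile $i(r)=\min(c,rv_0/2)$.

First, $\iota_n(0,r)\le s(\log q)/n\to c$. Next, if $\bar P$ is the marginal law of $S_r$, then
\[
n\iota_n(0,r)=nrv_0/2+\sqrt n\langle\theta,B_r\rangle-\log\frac{d\bar P}{dP_0}(S_r).
\]
Fact (a) applies to the logarithm. Thus $\EE\{\iota_n(0,r)-i(r)\}_+\to0$.

If $r>2c/v_0$, the squared signal-to-noise ratio $nrv_0/s$ of a nonzero coordinate exceeds $2\log q$ by a fixed factor. In a given block, the largest observation then identifies that coordinate with high probability. Fano's inequality, applied to each block, gives $\cI_n(0,r)\to c$. By concavity, $\liminf\cI_n(0,r)\ge i(r)$ for all $r$. This proves the claim.

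The rate function is $R_i(v)=c(1-v/v_0)_+$. So $R_i+\Delta$ is concave on $[0,v_0]$, is larger at $0$ than at $v_0$, and increases after $v_0$. Its only minimizer is $v_0$. Theorem~\ref{thm:general} gives $\cM_s(F)\ge v_0$.
\end{proof}

\subsection{Proofs for Section \ref{sec:RE}}

\begin{proof}[Proof of Theorem \ref{thm:eff}]
Put $\Psi_\pi=\cR_\pi+\delta\Delta$, and let $\mu_\pi(z)$ be the length of $\{r:\mmse_\pi(r)>z\}$. Unless $\pi$ is a point mass, $\mmse_\pi$ is continuous and strictly decreasing. For $z>0$,
\begin{equation}\label{deriv}
2\Psi_\pi'(z)=\delta J(z)-\mu_\pi(z),\quad\text{which has the sign of}\quad z-\mmse_\pi(\delta J(z)).
\end{equation}
We also use that $zJ(z)\le2\Delta(z)\to0$ as $z\downarrow0$.

Consider the prior with mass $1-\omega$ at zero and mass $\omega$ on $N(0,1)$. Decompose the posterior variance according to whether $X=0$. For $r\ge1$ this gives
\[
\mmse_\pi(r)=\frac{\omega}{1+r}+\frac{r}{(1+r)^2}\int y^2\frac{(1-\omega)\phi_1(y)\,\omega\phi_{1+r}(y)}{(1-\omega)\phi_1(y)+\omega\phi_{1+r}(y)}\,dy\ge\frac\omega{1+r}+c_\omega r^{-3/2},
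\]
where $c_\omega>0$ comes from the range $|y|\le1$. Hence $r\mmse_\pi(r)>\omega$ for all large $r$. This shows that $M(\omega)>\omega$, and that $z\mu_\pi(z)>\omega$ for all small $z$. By continuity and scaling, there is $\gamma=\gamma(\omega)>0$ such that, for every $v>0$, some $\pi\in\cF_\omega$ satisfies
\begin{equation}\label{slab}
z\mu_\pi(z)>\omega\ \text{ on }(0,v],\qquad z\mu_\pi(z)\ge\omega+2\gamma\ \text{ on }[v/2,v].
\end{equation}

\emph{Part (iii).} Choose $z_1>0$ with $(\omega+\gamma)zJ(z)\le\omega$ on $(0,z_1]$. Let $\omega<\delta\le\omega+\gamma$, and use \eqref{slab} with $v=z_12^{\gamma/(\delta-\omega)}$. Recall that $J(z)\le1/z$. The function $\mu_\pi-\delta J$ is positive on $(0,z_1]$, at least $-(\delta-\omega)/z$ on $[z_1,v/2]$, and at least $\gamma/z$ on $[v/2,v]$. By the choice of $v$, its integral over $[z,v]$ is positive for every $z<v$. Hence
\[
\sv(\omega,\delta,F)\ge z_12^{\gamma/(\delta-\omega)} .
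\]

For the upper bound, let $v>1$ minimize $\Psi_\pi$, and put $K(r)=\frac12\int_0^r\mmse_\pi$. Since $\mmse_\pi(r)\le1/r$, we have $\cR_\pi(1)\le K(1)$. Also $\cR_\pi(v)\ge K(1/v)-1/2$.

The difference $K(1)-K(1/v)$ is the information about $X$ gained between the signal-to-noise ratios $1/v$ and $1$. Conditioning on whether $X=0$ bounds it by $\log2+\frac\omega2\log v$. So $\Psi_\pi(v)\le\Psi_\pi(1)$ implies
\[
\delta\{\Delta(v)-\Delta(1)\}\le\tfrac12+\log2+\tfrac\omega2\log v .
\]
By Lemma~\ref{lem:J}, $\Delta(v)\sim\frac12\log v$ as $v\to\infty$. Hence $v$ is bounded uniformly in $\pi$. Under the logarithmic moment condition, $h(W+Z)$ is finite, and
\[
\Delta(v)-\Delta(1)\ge\tfrac12\log(2\pi ev)-h(W+Z).
\]
Then $(\delta-\omega)\log v$ stays bounded as $\delta\downarrow\omega$.

\emph{Part (i).} By \eqref{slab}, some $\Psi_\pi$ is strictly decreasing near zero, so $\sv>0$. For standard normal errors, $\delta J(z)=\delta/(1+z)\le\omega/z$ when $z\le v_0:=\omega/(\delta-\omega)$. Use \eqref{slab} with $v=2v_0$. Then $\Psi_\pi'<0$ on $(0,v_0]$, and so $\sg>v_0$.

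Scaling gives $\sv(\omega,\delta,N(0,\sigma^2))=\sigma^2\sg$. The Cram\'er--Rao and Stam inequalities give
\[
\frac1{\Var(W)+z}\le J_F(z)\le\frac1{1/I(F)+z}.
\]
The two bounds on $\sv$ follow from Lemma~\ref{lem:comp}. Each is trivial when the corresponding $I(F)$ or $\Var(W)$ is infinite.

For left-continuity, let $\omega<\delta'<\delta$, and let $v=\argmin_z\{\cR_\pi(z)+\frac{\delta'}2\log(1+z)\}$. Put $b=\delta'/\{\delta+(\delta-\delta')v\}$. Then $\delta b/(1+bz)\le\delta'/(1+z)$ for $z\le v$. By Lemma~\ref{lem:comp}, the smallest minimizer of $\cR_\pi(z)+\frac\delta2\log(1+bz)$ is at least $v$. Rescaling $\pi$ gives $\sg(\omega,\delta)\ge bv$. Taking the supremum over $\pi$,
\[
\sg(\omega,\delta)\ge\frac{\delta'\sg(\omega,\delta')}{\delta+(\delta-\delta')\sg(\omega,\delta')}.
\]
Let $\delta'\uparrow\delta$, and use monotonicity and finiteness.

\emph{Part (ii).} Put $g_\pi(\tau)=\mmse_\pi(1/\tau)$ and $U=\Var(Z\mid X+\sqrt\tau Z)$. Then $g_\pi(\tau)=\tau\EE U$ and $g_\pi'(\tau)=\EE U^2$ (Guo et al., 2011). By scaling, $\sup_\pi g_\pi(\tau)=M\tau$ and $g_\pi'\le M_2$. In particular $M\le M_2$. Also $(\EE U^2)^2\le\EE U\cdot\EE U^3\le M\,\EE Z^6$, so $M_2\le\sqrt{15M}$.

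Since $\delta>\Lambda M_2$, the functions
\[
z\mapsto z-\frac{M}{\delta J(z)},\qquad z\mapsto z-g_\pi\Bigl(\frac1{\delta J(z)}\Bigr)
\]
both have slope at least $1-\Lambda M_2/\delta>0$. The first is negative near zero, so it has a unique positive root $v_*$.

The second function is at least the first. By \eqref{deriv}, every $\Psi_\pi$ is strictly increasing after $v_*$. Conversely, if $0<v<v_*$, then for some $\pi$ the second function is negative at $v$, and hence on $(0,v]$. That $\Psi_\pi$ is strictly decreasing on $(0,v]$. Therefore $\sv=v_*$. The condition on $\delta$ is open, and $v_*$ is continuous in $\delta$, so the left limit is also $v_*$.
\end{proof}

\subsection{Auxiliary Results}

\begin{lemma}\label{lem:J}
Let $F$ be any law on $\RR$.
\begin{enumerate}
\item[(i)] $J_F$ is positive, nonincreasing and locally Lipschitz on $(0,\infty)$, and $J_F(v)\le1/v$.
\item[(ii)] For $v>0$, $J_F(v)$ is weakly continuous in $F$. Also $vJ_F(v)\to1$ as $v\to\infty$.
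\item[(iii)] $\Delta_F(v)=\MI(Z;W+\sqrt vZ)$.
\item[(iv)] If $F$ has a positive $C^2$ density $f$ with $f'/f$ and $f''/f$ bounded, then $1/J_F$ is Lipschitz.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $f_v$ be the density of $X_v=W+\beta_v$, where $\beta$ is a standard Brownian motion. At $X_v$, the ratios $f_v'/f_v$ and $f_v''/f_v$ are conditional expectations of $-\beta_v/v$ and $(\beta_v^2-v)/v^2$. Part (i) follows from this and the standard identity $J'(v)=-\EE[(\log f_v)''(X_v)^2]$.

Under weak convergence of $F$, both sides of
\[
\frac{f_v'(y)^2}{f_v(y)}\le\frac1{v^2}\int(y-w)^2\phi_v(y-w)\,F(dw)
\]
converge pointwise. The right side always integrates to $1/v$. Generalized dominated convergence gives the continuity in (ii). The limit follows because $vJ_F(v)$ is the Fisher information of $W/\sqrt v+Z$.

It\^o's formula gives
\[
\EE\bigl[\log f_\eta(X_\eta)-\log f_{\eta+v}(X_{\eta+v})\bigr]=\frac12\int_\eta^{\eta+v}J(z)\,dz .
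\]
The left side is $\MI(Z;X_\eta+\sqrt vZ)$. As $\eta\downarrow0$ it tends to $\MI(Z;W+\sqrt vZ)$, by data processing and lower semicontinuity. This proves (iii).

In (iv), $f_v'/f_v$ and $f_v''/f_v$ are also conditional expectations of $(f'/f)(W)$ and $(f''/f)(W)$. So $|J'(v)|\le C\min(1,v^{-2})$. By (i) and (ii), $J(v)\ge c\min(1,v^{-1})$. Hence $(1/J)'$ is bounded.
\end{proof}

\begin{lemma}\label{lem:comp}
For a bounded function $m\ge0$ and a function $K>0$ that is integrable on bounded intervals, put
\[
\Psi_{m,K}(z)=\int_0^\infty(m(r)-z)_+dr+\int_0^zK ,\qquad z\ge0 .
\]
Let $v=\argmin\Psi_{m,K}$. If $\tilde m\ge m$, and $\tilde K\le K$ on $(0,v)$, then $\argmin\Psi_{\tilde m,\tilde K}\ge v$.
\end{lemma}

\begin{proof}
If $\Psi_{\tilde m,\tilde K}(v)=\infty$, the same holds at every $z<v$, and the claim follows. Otherwise note that, for $z<v$,
\[
0<\Psi_{m,K}(z)-\Psi_{m,K}(v)=\int_0^\infty\min\{(m(r)-z)_+,\,v-z\}\,dr-\int_z^vK .
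\]
Replacing $(m,K)$ by $(\tilde m,\tilde K)$ does not decrease the right side. So no $z<v$ minimizes $\Psi_{\tilde m,\tilde K}$.
\end{proof}

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Barbier, J., Krzakala, F., Macris, N., Miolane, L. and Zdeborov\'a, L. (2019). Optimal errors and phase transitions in high-dimensional generalized linear models. \emph{PNAS} 116.

Bean, D., Bickel, P., El Karoui, N. and Yu, B. (2013). Optimal M-estimation in high-dimensional regression. \emph{PNAS} 110.

Bellec, P. and Koriyama, T. (2023). Existence of solutions to the nonlinear equations characterizing the precise error of M-estimators. arXiv:2312.13254.

Bickel, P. (1982). On adaptive estimation. \emph{Ann. Statist.} 10.

Bradic, J. (2015). Robustness in sparse linear models: relative efficiency based on robust approximate message passing. arXiv:1507.08726.

Celentano, M. and Montanari, A. (2022). Fundamental barriers to high-dimensional regression with convex penalties. \emph{Ann. Statist.} 50.

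Celentano, M., Montanari, A. and Wu, Y. (2020). The estimation error of general first order methods. arXiv:2002.12903.

Chen, H.-B. and Xia, J. (2023). Free energy of multi-layer generalized linear models. \emph{Comm. Math. Phys.} 400.

Diaconis, P. and Freedman, D. (1984). Asymptotics of graphical projection pursuit. \emph{Ann. Statist.} 12.

Dicker, L. (2016). Ridge regression and asymptotic minimax estimation over spheres of growing dimension. \emph{Bernoulli} 22.

Donoho, D. and Johnstone, I. (1994). Minimax risk over $\ell_p$-balls for $\ell_q$-error. \emph{Probab. Theory Related Fields} 99.

Donoho, D., Maleki, A. and Montanari, A. (2011). The noise-sensitivity phase transition in compressed sensing. \emph{IEEE Trans. Inform. Theory} 57.

Donoho, D. and Montanari, A. (2016). High dimensional robust M-estimation: asymptotic variance via approximate message passing. \emph{Probab. Theory Related Fields} 166.

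Guo, D., Shamai, S. and Verd\'u, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Trans. Inform. Theory} 51.

Guo, D., Wu, Y., Shamai, S. and Verd\'u, S. (2011). Estimation in Gaussian noise: properties of the minimum mean-square error. \emph{IEEE Trans. Inform. Theory} 57.

Guo, Y., Ghosh, S., Weng, H. and Maleki, A. (2024). A note on the minimax risk of sparse linear regression. Preprint.

Halko, N., Martinsson, P.-G. and Tropp, J. (2011). Finding structure with randomness. \emph{SIAM Rev.} 53.

Huber, P. (1973). Robust regression: asymptotics, conjectures and Monte Carlo. \emph{Ann. Statist.} 1.

Li, Y. and Neykov, M. (2026). Minimaxity in robust nonparametric regression: from heavy-tailed to sub-Gaussian assumptions. arXiv:2611.17744.

Luneau, C., Barbier, J. and Macris, N. (2020). Information theoretic limits of learning a sparse rule. \emph{NeurIPS}.

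Mourrat, J.-C. (2020). Hamilton--Jacobi equations for finite-rank matrix inference. \emph{Ann. Appl. Probab.} 30.

Reeves, G. and Donoho, D. (2013). The minimax noise sensitivity in compressed sensing. \emph{Proc. IEEE ISIT}.

Reeves, G. and Pfister, H. (2019). The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact. \emph{IEEE Trans. Inform. Theory} 65.

Reeves, G., Xu, J. and Zadik, I. (2019). The all-or-nothing phenomenon in sparse linear regression. \emph{COLT}.

Stone, C. (1975). Adaptive maximum likelihood estimators of a location parameter. \emph{Ann. Statist.} 3.

Su, W. and Cand\`es, E. (2016). SLOPE is adaptive to unknown sparsity and asymptotically minimax. \emph{Ann. Statist.} 44.

Thrampoulidis, C., Abbasi, E. and Hassibi, B. (2018). Precise error analysis of regularized M-estimators in high dimensions. \emph{IEEE Trans. Inform. Theory} 64.

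Verzelen, N. (2012). Minimax risks for sparse regressions: ultra-high dimensional phenomenons. \emph{Electron. J. Stat.} 6.

Wu, Y. and Verd\'u, S. (2012). Optimal phase transitions in compressed sensing. \emph{IEEE Trans. Inform. Theory} 58.
\par}

\end{document}
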